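# Fitting t-Manifolds without Knowing the t-Product

Claude

*Autonomous unpublished manuscript*

## Abstract

A t-manifold is a set of tensors that splits into $c$ ordinary $p$-dimensional manifolds once an orthogonal transform is applied along the tubes. The fitting theorem of Wang et al. (2025) recovers such a set from samples with Gaussian noise of level $\sigma$. It requires the transform to be given, and its constants depend on $c$ in an unspecified way. We remove both restrictions. From $n\gtrsim c\log c$ samples, and with the transform unknown, we fit a t-manifold with Hausdorff error of order

$$\sqrt c\,\Big[\Big(\frac{\log n}{n}\Big)^{2/p}+\Big(\frac{\sigma^2\log n}{n}\Big)^{2/(p+4)}+\sigma\sqrt{\frac cn}+\sigma^2\Big],$$

with constants independent of $c$. We prove that the first three terms are unavoidable, and that recovery is impossible from fewer than order $c$ samples. The key step estimates the transform in operator norm. For noise above the sampling resolution, it gains a factor $\sigma$ over the usual rate of independent component analysis.

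## 1 Introduction

Tensor methods built on the t-product apply a transform along the third mode and then treat each frequency as a separate matrix problem [2]. Wang et al. [1] extended this principle to curved models. Their *t-manifolds* are products of smooth manifolds in the transform domain. Their fitting theorem [1, Theorem 2] gives Hausdorff error $C\sigma^2\log(1/\sigma)$ from $\tilde O(\sigma^{-(p+3)})$ samples. The exponent involves the slice dimension $p$, although the set has real dimension $pc$.

This gain depends on knowing the transform. In a wrong basis, each slice is a mixture of many true slices and need not lie near any $p$-manifold. The transform can be learned numerically for low-rank models [3], but we know of no corresponding guarantee for t-manifolds. The dependence on $c$ matters too, since $c$ may be the width of an image or the length of a video.

Existing tools leave a gap. Ignoring the product structure leads to rates in dimension $pc$ [8, 9]. Independent component analysis (ICA) estimates each row of a mixing matrix to accuracy $\sqrt{c/n}$ [14]. That bound does not improve as the noise decreases, and converting it to an operator norm bound can lose another factor $\sqrt c$. This raises two questions:

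- **Q1**: *How accurately do noisy samples from a t-manifold determine its t-product?*
- **Q2**: *What does an unknown t-product cost in manifold fitting, as a function of $n$, $\sigma$ and $c$?*

Our contributions are as follows.

- **Transform recovery.** We estimate the transform in operator norm at the rate $\sigma\sqrt{(c+\log n)/n}$ whenever $\sigma\ge(\log n/n)^{2/p}$ (Section 3.1). This answers **Q1**.
- **Fitting and optimality.** We strengthen the fitting theorem of [1] to an unknown transform and a growing number of frequencies, and prove lower bounds that match down to accuracy $\sigma^2$ per slice (Sections 3.2–3.3). This answers **Q2** in that range.

Section 4 shows how other single-manifold estimators transfer to an unknown transform. Related work and all proofs are in the appendix.

## 2 t-Manifolds over an Unknown t-Product

### 2.1 Preliminaries on t-Vectors

**Slices.** We write a t-vector $x\in\mathbb K_c^d$ as $(x^{(1)},\dots,x^{(c)})\in(\mathbb R^d)^c$ and use the Euclidean norm. For $a\in\mathbb R^c$, put

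$$x[a]=\sum_{l=1}^c a_lx^{(l)}\in\mathbb R^d.$$

If $M\in O(c)$ has rows $m_1,\dots,m_c$, the $k$-th frequency slice of $x$ is $[Mx]_k=x[m_k]$.

**Distances.** We write $d_H$ for Hausdorff distance and $\|\cdot\|$ for operator norm. Frequencies can be relabeled and reflected without changing a t-manifold. We therefore compare transforms by

$$\Delta(\widehat M,M)=\min_S\|\widehat M-SM\|,$$

where $S$ ranges over signed permutation matrices.

**Constants.** Fix $1\le p<d$ and $0<\tau\le1/8$. Large constants $C$ and small constants $\gamma>0$ may change from line to line. They depend only on $(p,d,\tau)$, and never on $c$, $n$, $\sigma$ or $M$.

### 2.2 The Observation Model

**Definition 1 (t-Manifolds with Free Transform).** Let $\mathcal S(\tau)$ consist of the nonempty compact $p$-dimensional $C^2$ submanifolds of $\mathbb R^d$ without boundary that have reach at least $\tau$ and diameter at most $1$. Let $\mathcal G_c(\tau)$ consist of the sets

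$$\mathcal M=\{x\in\mathbb K_c^d:\ x[m_k]\in\mathcal M_k\text{ for all }k\},\qquad M\in O(c),\quad \mathcal M_k\in\mathcal S(\tau).$$

**Assumption 1 (Sampling).** We observe independent points $x_i=z_i+\xi_i$, $i\le n$. Here $z_i$ is uniform on some $\mathcal M\in\mathcal G_c(\tau)$, and $\xi_i\sim\mathcal N(0,\sigma^2I_{cd})$ is independent of $z_i$. The parameters $p,\tau,\sigma$ are known. The transform and the slices are unknown.

**Remark 1.** This is the sampling model of [1, Theorem 2] with $M$ hidden. We bound the diameter of each slice in place of the total spectral volume, because a fixed total volume would force $c$ to be bounded. Uniform sampling on a product makes the latent slices $Z_k=z[m_k]$ independent.

## 3 Learning Theory: Transform Recovery, Fitting, and Optimality

### 3.1 Theory of Transform Recovery

The estimator maintains unit vectors $a_1,\dots,a_c$ that approximate the rows of $M$. It initializes them by matching cumulants and then alternates two operations on fresh data.

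First, it fits a manifold to each provisional slice $x[a_k]$ and builds a vector field $F_k$ from the normal displacement to that fit. The field is as small as the current error, yet its average Jacobian is close to the identity.

Second, it uses $b$ pairs of observations $(x_i,x_i')$ to measure leakage from the other frequencies. It defines $\hat g_k\in\mathbb R^c$ and updates $a_k$ by

$$\langle\hat g_k,v\rangle=\frac1{2b}\sum_{i=1}^b\big\langle F_k(x_i[a_k])-F_k(x_i'[a_k]),\,(x_i-x_i')[v]\big\rangle,\qquad a_k^+=\frac{a_k-\hat g_k}{|a_k-\hat g_k|}.\tag{1}$$

**Theorem 1 (Transform Recovery).** *There are constants $C,\sigma_0>0$ such that the following holds. Under Assumption 1, let $0\le\sigma\le\sigma_0$ and $n\ge Cc\log(2c)$. Then there is an estimator $\widehat M\in O(c)$ such that, with probability at least $1-n^{-2}$,*

$$\Delta(\widehat M,M)\le C\Big[\sigma+\Big(\frac{\log n}n\Big)^{2/p}\Big]\sqrt{\frac{c+\log n}{n}}.$$

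The small prefactor has a geometric source. Every direction is normal to a compact manifold somewhere, so leakage in any direction thickens the slice.

### 3.2 Theory of t-Manifold Fitting

Write

$$r_n=\Big(\frac{\log n}{n}\Big)^{2/p}+\Big(\frac{\sigma^2\log n}{n}\Big)^{2/(p+4)}.$$

**Theorem 2 (t-Manifold Fitting with Unknown Transform).** *Under the conditions of Theorem 1, there is an estimator $\widehat{\mathcal M}\in\mathcal G_c(\tau/2)$ such that, with probability at least $1-1/n$,*

$$d_H(\widehat{\mathcal M},\mathcal M)\le C\sqrt c\,\Big(r_n+\sigma\sqrt{\frac cn}+\sigma^2\Big).$$

*In particular, for $\sigma>0$ the error is at most $C\sqrt c\,\sigma^2$ once*

$$n\ge C\big(\sigma^{-(p+2)}\log(1/\sigma)+c\,\sigma^{-2}+c\log(2c)\big).\tag{2}$$

The output is a $C^2$ t-manifold for the learned t-product, with spectral reach at least $\tau/2$. The factor $\sqrt c$ is the order of the diameter of $\mathcal M$, so the expression in parentheses is a relative error.

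### 3.3 Lower Bounds

**Theorem 3 (Optimality).** *Let $0\le\sigma\le1$.*

*(I) If $n\ge Cc$, then for every estimator there is $\mathcal M\in\mathcal G_c(\tau)$ for which, with probability at least $\gamma$,*

$$d_H(\widehat{\mathcal M},\mathcal M)\ge\gamma\sqrt c\,\big(r_n+\sigma\sqrt{c/n}\big).$$

*For $c\ge2$, every estimator of the transform has $\Delta(\widehat M,M)\ge\gamma\sigma\sqrt{c/n}$ in the same sense.*

*(II) If $c\ge C$ and $n\le c/(2d)$, every estimator has $d_H(\widehat{\mathcal M},\mathcal M)\ge\gamma\sqrt c$ in the same sense, even when $\sigma=0$.*

Theorem 2 is therefore minimax optimal up to constants whenever $n/\log n\le\sigma^{-(p+2)}$ or $n\le c\sigma^{-2}$. The first two terms of (2) are necessary, and the third is necessary up to its logarithm.

## 4 Modeling Implications of a Learned t-Product

Table 1 compares the two fitting theorems. For one manifold, accuracy $\sigma^2$ is already known (Appendix A). The new results concern the unknown transform and the dependence on $c$.

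**Table 1:** Guarantees for t-manifold fitting.

| | Transform | Hausdorff error | Order of sample size |
|---|---|---|---|
| [1, Theorem 2] | given | $C(c,M)\,\sigma^2\log(1/\sigma)$ | $\sigma^{-(p+3)}$, up to logarithms |
| Theorem 2 | unknown | $C\sqrt c\,\sigma^2$ | $\sigma^{-(p+2)}\log(1/\sigma)+c\sigma^{-2}+c\log(2c)$ |

At accuracy $\sigma^2$ per slice, learning the transform changes the sample size by only a constant factor as long as $c\le\sigma^{-p}\log(1/\sigma)$. For larger $c$, the transform is the main cost.

The learned transform can also be combined with other estimators, including those that aim below $\sigma^2$.

**Proposition 1 (Transfer).** *Suppose the conclusion of Theorem 1 holds and $\sigma\ge(\log n/n)^{2/p}$. There are translates $N_k$ of the suitably relabeled and reflected slices such that*

$$d_H\Big(\widehat M^{-1}\prod_kN_k,\ \mathcal M\Big)\le\sqrt c\,\Delta(\widehat M,M).$$

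*For each $k$, the joint law of $n$ fresh values of $x[\hat m_k]$ is within total variation $C(c+\log n)/\sqrt n$ of that of $n$ samples from $\mathrm{Unif}(N_k)*\mathcal N(0,\sigma^2I_d)$.*

For $n\gg c^2$, a single-manifold procedure thus behaves on each learned slice essentially as it would on a true slice.

## 5 Concluding Remarks

The t-product underlying a t-manifold can be learned from the same noisy data used to fit it. In the range covered by Theorems 2 and 3, not knowing it adds a relative Hausdorff error of exactly the order $\sigma\sqrt{c/n}$.

**Limitations and future work.**

- **Range of sharpness.** The threshold for recovery is located only between $c$ and $c\log c$. We do not determine the optimal rate below accuracy $\sigma^2$.
- **Model assumptions.** The proofs use independence of the latent frequencies, and the constants depend on $d$.
- **Computation.** The initialization and the choice of interpolating manifolds are exhaustive searches. We make no claim about running time.

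## A Related Work

**Manifold fitting.** The rate in [1] is that of Yao et al. [4] for one manifold. Accuracy $\sigma^2$ is obtained in [5, 6], and [7] proves minimax optimality in a critical noise regime. The first term of $r_n$ is the noiseless minimax rate [8, 9]. The second appears in [10] for bounded, nearly normal noise. Lemma 1 below uses the averaging over long cylinders introduced in [5]. We prove it because the leakage between frequencies is not Gaussian. The bump constructions in Appendix F follow [9, 10].

**Independent component analysis.** Identification by cumulants is classical [11], and dimension-free perturbation bounds for orthogonally decomposable tensors appear in [15]. Update (1) is a vector-valued estimating equation in the spirit of [12]. In fixed dimension, efficient ICA exploits the Fisher information of the sources [13], and an unknown mixing matrix need not worsen nonparametric rates [16]. Auddy and Yuan [14] treat growing dimension under moment conditions. Theorem 1 concerns sources that become singular as $\sigma\to0$, and gives an operator norm bound uniform in both $\sigma$ and $c$.

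## B Standard Tools

For $N\in\mathcal S(\tau/2)$ and $z\in N$, let $\Pi_z$ and $\Pi_z^\perp$ be the tangent and normal projections. We use the following standard consequences of positive reach; see [17, §4] and [18, §3].

- **(G1)** For $z,z'\in N$, we have $|\Pi_z^\perp(z'-z)|\le C|z'-z|^2$ and $\|\Pi_z-\Pi_{z'}\|\le C|z-z'|$.
- **(G2)** There is a constant $R\in(0,1/2)$ with this property. If an orthogonal projection $\Pi$ satisfies $\|\Pi-\Pi_z\|\le R$, there is a $C^2$ map $\varphi$ from the ball of radius $4R$ in its range into $N$, with $\Pi(\varphi(u)-z)=u$, $\|\nabla\varphi\|\le2$ and $\|\nabla^2\varphi\|\le C$. Its image contains $N\cap B(z,4R)$. In particular, $\operatorname{dist}(z+t,N)\le C|t|^2$ for tangent vectors $t$.
- **(G3)** The nearest-point map $\pi$ is $C^1$ within distance $\tau/4$ of $N$, with $\nabla\pi(w)=\Pi_{\pi(w)}+O(\operatorname{dist}(w,N))$.

By (G2) and the diameter bound, the volume of $N$ lies between two constants. In each chart, the uniform law therefore has a $C$-Lipschitz density between $\gamma$ and $C$. Balls of radius $r\le R$ centered on $N$ have probability of order $r^p$. Consequently the covariance of the uniform law has trace in $[v_0,1/2]$ for a constant $v_0>0$.

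We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. Hoeffding's and Bernstein's inequalities, Gaussian concentration and net arguments are used as in [20]. We also need [19, Theorem 6.7]: if $f$ is a function of independent variables $Z_l$ and $\sum_l(f-\inf_{Z_l}f)^2\le v$ everywhere, then

$$\mathbb P(f-\mathbb Ef>t)\le e^{-t^2/(2v)}.\tag{3}$$

Each stage uses fresh observations and is analyzed conditionally on the earlier stages. Selections can be made measurable by searching a countable dense family with slightly enlarged tolerances. A failed search returns an arbitrary value.

## C Fitting One Slice under Leakage

**Lemma 1.** *Let $W=Z+\zeta$, where $Z$ is uniform on $N\in\mathcal S(\tau/2)$ and $\zeta$ is centered and independent of $Z$. Suppose $\|\zeta\|_{\psi_2}\le\nu\le h\le h_0$ for a small constant $h_0$, and*

$$Ch^{-p}(1+\nu^2/h^4)\log n\le b\le n.$$

*From $b$ copies of $W$ one can construct $\widehat N\in\mathcal S(\tau/2)$ with $d_H(\widehat N,N)\le Ch^2$, with probability at least $1-n^{-5}$.*

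*Proof.* **Coarse fit.** Fix a constant $\epsilon$ much smaller than $R^2$. Partition $\mathbb R^d$ into cubes of diameter $\epsilon/10$. Keep the cubes containing at least a fraction $\gamma_0$ of the first half of the data. Choose the constant $\gamma_0$, and then $h_0$, small enough.

By Hoeffding's inequality, two things hold with probability $1-Ce^{-\gamma b}$. Fewer than a fraction $\gamma_0$ of the points have $|\zeta|>\epsilon/10$. Also, the ball of radius $\epsilon/5$ about each point of a fixed $\epsilon/10$-net of $N$ contains enough data to meet a kept cube. The union of the kept cubes is then within Hausdorff distance $3\epsilon/10$ of $N$. Choose $\widetilde N\in\mathcal S(\tau/2)$ within $4\epsilon/10$ of this union, so that $d_H(\widetilde N,N)\le\epsilon$.

**Local means.** Let $y$ range over an $h$-net of $\widetilde N$ with at most $Ch^{-p}$ points. Let $\Pi$ project onto $T_y\widetilde N$, and let $z_0\in N$ be nearest to $y$. By (G1), points of $N$ within $2\sqrt\epsilon$ of $z_0$ lie within $C\epsilon$ of $y+T_y\widetilde N$. By (G2), this gives $\|\Pi-\Pi_{z_0}\|\le C\sqrt\epsilon$.

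After shifting its parameter, (G2) supplies a chart on $|u|<3R$ with $\Pi(\varphi(u)-y)=u$ that covers $N\cap B(y,2R)$. Put $z=\varphi(0)$, so $|z-y|\le3\epsilon$. Let $\bar w_y$ be the mean of the second-half observations in

$$\mathcal C_y=\{w:\ |w-y|\le R,\ |\Pi(w-y)|\le h\}.$$

Set $V=\Pi_z^\perp(W-z)\mathbf 1\{W\in\mathcal C_y\}$. When $|\zeta|\le R/8$, we have $W\in\mathcal C_y$ exactly when $Z=\varphi(u)$ with $|u+\Pi\zeta|\le h$. If $f$ is the density in the chart, then for such $\zeta$,

$$\mathbb P(W\in\mathcal C_y\mid\zeta)=\omega_ph^p\big(f(0)+O(h+|\zeta|)\big)\asymp h^p,$$

where $\omega_p$ is the volume of the unit ball. On this event, $V=\Pi_z^\perp\zeta+O(h^2+|\zeta|^2)$.

The event $|\zeta|>R/8$ has probability at most $2e^{-\gamma/\nu^2}$, which is at most $h^pj!(C\nu)^j$ for every $j\ge2$. Since $\mathbb E\zeta=0$ and $|V|\le1$, we obtain

$$|\mathbb EV|\le Ch^{p+2},\qquad \mathbb E|V|^j\le h^pj!\big(C(\nu+h^2)\big)^j\quad(j\ge2).$$

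Apply Bernstein's inequality and a union bound over $y$. With the required probability, each cylinder contains at least $\gamma bh^p$ points, and

$$|\Pi_z^\perp(\bar w_y-z)|\le Ch^2+C(\nu+h^2)\sqrt{\frac{\log n}{bh^p}}\le Ch^2.$$

Also $|\Pi(\bar w_y-z)|\le h$. Hence $|\bar w_y-z|\le Ch$ and $\operatorname{dist}(\bar w_y,N)\le Ch^2$.

For any $z'\in N$, choose $y$ within $h$ of its projection on $\widetilde N$. By (G1), $|\Pi(z'-y)|\le Ch$, so $|z'-\bar w_y|\le Ch$.

**Interpolation.** We have shown that, for a constant $C_0$, every mean is within $C_0h^2$ of $N$ and every point of $N$ is within $C_0h$ of a mean. Choose any $\widehat N\in\mathcal S(\tau/2)$ with these two properties.

Suppose $N_1,N_2$ both have them, and let $z\in N_1$. Take an orthonormal basis $t_1,\dots,t_p$ of $T_zN_1$, put $t_0=0$, and fix a large constant $L$. There are means $w_j$ within $2C_0h$ of $z+Lht_j$. They lie within $Ch^2$ of $z+T_zN_1$, and their projections on this plane form a well-conditioned simplex. Thus

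$$z=\sum_j\lambda_jw_j+O(h^2),\qquad \sum_j\lambda_j=1,\quad|\lambda_j|\le2.$$

Let $z'\in N_2$ be nearest to $w_0$. By (G1), all the $w_j$, and hence $z$, lie within $Ch^2$ of $z'+T_{z'}N_2$. Since $|z-z'|\le Ch$, (G2) gives $\operatorname{dist}(z,N_2)\le Ch^2$. Exchanging $N_1$ and $N_2$ finishes the proof. ∎

## D Proof of Theorem 1

### D.1 Initialization

**Lemma 2.** *Fix a small $\delta_0>0$, and allow constants to depend on it. From $n/4\ge Cc$ observations one can find unit vectors that are within $\delta_0$ of $m_1,\dots,m_c$, up to order and signs, with probability at least $1-e^{-\gamma n}$.*

*Proof.* There are constants $r_0$ and $\gamma_1>0$ such that each $Z_k$ has a joint cumulant $\lambda_{k,\alpha}$ with $3\le|\alpha|\le r_0$ and $|\lambda_{k,\alpha}|\ge\gamma_1$. Otherwise, a sequence of centered laws on the unit ball would converge weakly to one with covariance trace at least $v_0$ and no cumulants above order two. Such a law is a nonconstant Gaussian, which cannot have bounded support.

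For $r=|\alpha|\ge3$, independence shows that the $\alpha$-cumulant of $x[a]$ is

$$K_\alpha(a)=\sum_l\lambda_{l,\alpha}\langle m_l,a\rangle^r.$$

By polarization, the symmetric multilinear form of a homogeneous polynomial of degree $r\le r_0$ has norm at most $C$ times the supremum of the polynomial on the unit sphere. That supremum is therefore at most twice the maximum on a net of sufficiently small constant mesh. Such a net has $e^{Cc}$ points.

Fix a small $\epsilon>0$. The centered variables $x[a]$, $|a|=1$, are uniformly sub-Gaussian. The sample cumulant of a group of sufficiently large constant size is thus within $\epsilon$ of $K_\alpha(a)$ with probability at least $0.9$. Take medians over groups. With probability $1-e^{-\gamma n}$, these are within $\epsilon$ for all $\alpha$ and all $a$ in the net.

Choose an orthonormal basis $(a_l)$ and coefficients $\hat\lambda_{l,\alpha}$ such that $\sum_l\hat\lambda_{l,\alpha}\langle a_l,a\rangle^r$ matches every median to within $\epsilon$. The true parameters are feasible. The fitted and true multilinear forms therefore differ by at most $C\epsilon$.

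Fix $k$ and an $\alpha$ with $|\lambda_{k,\alpha}|\ge\gamma_1$. Inserting $m_k$ into $r-2$ arguments gives

$$\Big\|\sum_l\hat\lambda_{l,\alpha}\langle a_l,m_k\rangle^{r-2}a_la_l^\top-\lambda_{k,\alpha}m_km_k^\top\Big\|\le C\epsilon.$$

The first matrix has an eigenvector $a_j$ whose eigenvalue has magnitude at least $\gamma_1/2$. Applying the difference to $a_j$ shows that $a_j$ is within $C\epsilon$ of $\pm m_k$. For small $\epsilon$, distinct $k$ give distinct $j$. ∎

Relabel and reflect the true frequencies to match this initialization. The subsequent operations commute with orthogonal changes of basis in $\mathbb R^c$, so we analyze them with $M=I$. The slices $x^{(l)}=Z_l+\xi^{(l)}$ are then independent.

Subtract the mean of another $n/4$ observations from all remaining data. This translates the slices. With probability $1-e^{-\gamma n}$ it ensures $|\mathbb Ex|\le1$, and hence

$$\|x[v]\|_{\psi_2}\le C|v|\qquad(v\in\mathbb R^c).\tag{4}$$

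### D.2 A Small Field with Identity Mean Jacobian

Let $\kappa>0$ be a small constant, to be fixed in Lemma 4. Until then, the constants $C$ and $\gamma$ do not depend on $\kappa$. Let $\delta>0$ satisfy $\sigma\le\delta\le\kappa^2$, and put $s=\delta/\kappa\le\kappa$.

**Lemma 3.** *Let $a$ be a unit vector with $|a-e_k|\le\delta$. From $C(\delta^{-p/2}+\kappa^{-2})\log n\le n$ observations one can construct $F_k:\mathbb R^d\to\mathbb R^d$ such that, with probability at least $1-n^{-4}$,*

$$\sup\|\nabla^jF_k\|\le Cs^{1-j}\quad(j=0,1,2),\qquad \sup_{|a'-e_k|\le\delta}\|\mathbb E\nabla F_k(x[a'])-I\|\le C\kappa.\tag{5}$$

*Proof.* Let $\beta_l$ be the coordinates of $a$. The variable $W=x[a]$ is a uniform point of

$$\beta_k\mathcal M_k+\sum_{l\ne k}\beta_l\mathbb EZ_l$$

plus independent centered noise of sub-Gaussian norm at most $C\delta$. This manifold belongs to $\mathcal S(\tau/2)$ and is within $C\delta$ of $\mathcal M_k$. Lemma 1 with $h=\sqrt\delta$ gives $\widehat N$ with $d_H(\widehat N,\mathcal M_k)\le C\delta$.

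Let $\pi$ be the nearest-point map of $\widehat N$. Take a smooth cutoff $\chi$ equal to $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Convolve the field

$$(w-\pi w)\,\chi(|w-\pi w|/s),$$

extended by zero, with a smooth probability kernel of radius $s$. Call the result $H$. By (G1) and (G3), $\|\nabla^jH\|\le Cs^{1-j}$ for $j\le2$. Moreover,

$$\nabla H(w)=\Pi_{\pi w}^\perp+O(s)\qquad\text{if }\operatorname{dist}(w,\widehat N)\le s,$$

where the projections now refer to $\widehat N$.

We claim that $J=\mathbb E\nabla H(W)$ has a bounded inverse. By (4) and Markov's inequality, $|W-Z_k|\le s/2$ except with probability $C\kappa$. On this event $\operatorname{dist}(W,\widehat N)\le s$.

A unit vector $v$ is normal to $\widehat N$ at a point maximizing $\langle v,\cdot\rangle$. By (G1), $v^\top\Pi_y^\perp v\ge1/2$ within a constant radius of that point. The variable $Z_k$ falls within half this radius with probability at least $\gamma$. Since normal projections are positive semidefinite,

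$$v^\top Jv\ge\gamma/2-C\kappa\ge\gamma/4.$$

This proves the claim.

Estimate $J$ to within $\kappa$ by an average $\widehat J$ over $C\kappa^{-2}\log n$ fresh observations, and put $F_k=\widehat J^{-1}H$. This gives (5) at $a'=a$. By (4), replacing $a$ by $a'$ changes the mean Jacobian by at most $C\delta/s=C\kappa$. ∎

### D.3 Contraction in Operator Norm

Let $A$ have unit rows $a_k$, and let $E$ be its off-diagonal part. Let $E^+$ be the off-diagonal part after update (1), and put $q=1-v_0/2$.

**Lemma 4.** *If $\kappa$ is a sufficiently small constant, the following holds. Suppose that $|a_k-e_k|\le\delta$ and (5) hold for all $k$, and that*

$$\omega:=\sqrt{(c+\log n)/b}\le\kappa^2.$$

*Then, with probability at least $1-n^{-4}$,*

$$\max_k|a_k^+-e_k|\le q\delta,\qquad \|E^+\|\le q\|E\|+Cs\omega.$$

*Proof.* The matrix $E^{\circ2}=(E_{kl}^2)$ has row sums at most $\delta^2$ and column sums at most $\|E\|^2$. The Schur test gives

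$$\|E^{\circ2}\|/s\le\kappa\|E\|.\tag{6}$$

**Expected update.** Let $\widehat G$ have rows $\hat g_k$, and let $G=\mathbb E\widehat G$. Write

$$W_k=x[a_k],\quad Y_l=x^{(l)}-\mathbb Ex^{(l)},\quad \Sigma_l=\mathbb EY_lY_l^\top,\quad J_k=\mathbb E\nabla F_k(W_k).$$

Then $G_{kl}=\mathbb E\langle F_k(W_k),Y_l\rangle$, and $v_0\le\operatorname{tr}\Sigma_l\le1$.

For $l\ne k$, expand $F_k$ about $W_k-E_{kl}Y_l$, which is independent of $Y_l$. The constant term contributes zero. The mean Jacobian at this point differs from $J_k$ by at most $C|E_{kl}|/s$. Hence

$$E_{kl}-G_{kl}=(1-\operatorname{tr}\Sigma_l)E_{kl}-E_{kl}\operatorname{tr}\big((J_k-I)\Sigma_l\big)+O(E_{kl}^2/s).$$

The first term is $E$ times a diagonal matrix of norm at most $1-v_0$. The second is a sum of $d^2$ matrices $D_1ED_2$, where $D_1,D_2$ are diagonal and $\|D_1\|\|D_2\|\le C\kappa$. The third is controlled by (6), and each of its rows has norm at most $C\delta^2/s$. Thus the off-diagonal part of $A-G$ has

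$$\text{operator norm}\le(1-v_0+C\kappa)\|E\|,\qquad\text{row norms}\le(1-v_0+C\kappa)\delta.\tag{7}$$

**Fluctuations.** Fix a unit vector $u\in\mathbb R^c$ and one coordinate of $\mathbb R^d$. Let $f_k$ be that coordinate of $F_k$, and put $f=\sum_ku_kf_k(W_k)$. We claim that

$$\|f-\mathbb Ef\|_{\psi_2}\le C(s+\|E\|).\tag{8}$$

Condition on the Gaussian noise. Replacing $Z_l$ by another point of $\mathcal M_l$ moves it by at most $1$. Bound the term $k=l$ using $|F_l|\le Cs$, and expand the other terms. The resulting change in $f$ is at most

$$D_l=Cs|u_l|+\Big|\sum_kE_{kl}u_k\nabla f_k(W_k)\Big|+\frac Cs\sum_k|u_k|E_{kl}^2.$$

By (5) and (6), $\sum_lD_l^2\le C(s+\|E\|)^2$ at every configuration. Applying (3) to $\pm f$ bounds the sub-Gaussian norm of $f-\mathbb E[f\mid\xi]$ by $C(s+\|E\|)$.

The function $\xi\mapsto\mathbb E[f\mid\xi]$ has Lipschitz constant at most $C\|A\|\le C(1+\|E\|)$. Gaussian concentration and $\sigma\le s\le1$ complete the proof of (8).

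By (4) and (8), for unit vectors $u,v$, the quantity $u^\top\widehat Gv$ is an average of $b$ independent variables with sub-exponential norm at most $C(s+\|E\|)$. For $u=e_k$, the norm is at most $Cs$, because $F_k$ is bounded. Bernstein's inequality over $1/4$-nets of the sphere gives, with probability at least $1-n^{-4}$,

$$\|\widehat G-G\|\le C(s+\|E\|)\omega,\qquad \max_k|\hat g_k-\mathbb E\hat g_k|\le Cs\omega\le C\kappa\delta.\tag{9}$$

**Normalization.** Removing the diagonal at most doubles an operator norm. Since $|G_{kk}|\le Cs$, every diagonal entry of $A-\widehat G$ is at least $1-C\kappa$. Normalizing therefore multiplies each row by at most $1+C\kappa$.

Combining (7) and (9), the rows of $E^+$ have norm at most $(1-v_0+C\kappa)\delta$, and

$$\|E^+\|\le(1-v_0+C\kappa)\|E\|+Cs\omega.$$

A unit vector with positive $k$-th entry, whose other entries have norm $t$, is within $t+t^2$ of $e_k$. Choosing $\kappa$ small proves both assertions. ∎

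### D.4 Completing the Proof

Fix $\kappa$ as in Lemma 4, and apply Lemma 2 with $\delta_0=\kappa^2$. For a large constant $C_1$, put

$$\delta_*=\max\{\sigma,\ C_1(\log n/n)^{2/p}\},\qquad \delta_t=\max\{q^t\kappa^2,\delta_*\}.$$

The hypotheses ensure $\delta_*\le\kappa^2$. Let $b_0=\lceil\kappa^{-4}(c+\log n)\rceil$.

**First phase.** While $\delta_t>\delta_*$, construct all the fields at accuracy $\delta_t$ from one common batch, and perform (1) with $b_0$ pairs. After $O(\log n)$ rounds, every row is within $\delta_*$ of its target.

**Second phase.** Construct the fields once more, at accuracy $\delta_*$, and keep them fixed. Perform $T=\lceil\log n/\log(1/q)\rceil$ further updates. An update followed by $j$ more uses $b_0+\lceil\gamma_2nq^j\rceil$ pairs, where $\gamma_2$ is a small constant. The rows stay within $\delta_*$ of their targets, so (5) remains applicable.

The two phases use at most

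$$C\delta_*^{-p/2}\log n+C(c+\log n)\log n+\frac{2\gamma_2n}{1-q}$$

observations. This is at most $n/2$ when $C_1$ is large, $\gamma_2$ is small and $n\ge Cc\log(2c)$. The total failure probability is at most $Ccn^{-4}\log n+2e^{-\gamma n}\le n^{-2}$.

At the start of the second phase, $\|E\|\le\sqrt c\,\delta_*$. At its end, Lemma 4 gives

$$\|E\|\le q^T\sqrt c\,\delta_*+C\delta_*\sum_{j\ge0}q^j\sqrt{\frac{c+\log n}{nq^j}}\le C\delta_*\sqrt{\frac{c+\log n}n}.$$

The rows have unit length and positive diagonal entries, so $\|A-I\|\le2\|E\|$. Let $\widehat M$ be an orthogonal matrix nearest to $A$ in operator norm. Then $\|\widehat M-I\|\le2\|A-I\|$, which proves the theorem. ∎

## E Proofs of Theorem 2 and Proposition 1

Choose coordinates in which $M=I$ and $\|\widehat M-I\|=\Delta:=\Delta(\widehat M,M)$. Write $\mu_k=\mathbb EZ_k$ and $\mu=(\mu_k)_k$. A fresh observation satisfies

$$x[\hat m_k]=\mu[\hat m_k]+\widehat M_{kk}(Z_k-\mu_k)+\zeta_k+\xi[\hat m_k],\qquad \zeta_k=\sum_{l\ne k}\widehat M_{kl}(Z_l-\mu_l).\tag{10}$$

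The three random terms are independent and centered. Moreover, $\|\zeta_k\|_{\psi_2}\le C\Delta$ and $\xi[\hat m_k]\sim\mathcal N(0,\sigma^2I_d)$.

*Proof of Theorem 2.* Compute $\widehat M$ from half the sample. By (10), Lemma 1 applies to the other half with

$$N_k=\mu[\hat m_k]+\widehat M_{kk}(\mathcal M_k-\mu_k)\in\mathcal S(\tau/2),\qquad \nu=C\delta_*,$$

and

$$h=C\max\big\{\nu,\ (\log n/n)^{1/p},\ (\nu^2\log n/n)^{1/(p+4)}\big\}.$$

Considering the two possible values of $\delta_*$ shows that $h^2\le C(r_n+\sigma^2)$. With overall probability at least $1-1/n$, all $c$ fits satisfy $d_H(\widehat N_k,N_k)\le Ch^2$.

Set $\widehat{\mathcal M}=\widehat M^{-1}\prod_k\widehat N_k$. The off-diagonal part of $\widehat M$ has norm at most $2\Delta$, and $|z-\mu|\le\sqrt c$ on $\mathcal M$. Hence $d_H(\widehat M\mathcal M,\prod_kN_k)\le2\sqrt c\,\Delta$, and

$$d_H(\widehat{\mathcal M},\mathcal M)\le C\sqrt c\,(h^2+\Delta).$$

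Finally, Theorem 1 gives $\Delta\le C(r_n+\sigma\sqrt{c/n})$, because $\sigma\sqrt{\log n/n}\le r_n$. Substituting (2) proves the last assertion. ∎

*Proof of Proposition 1.* Take $N_k=\mu[\hat m_k]+\mathcal M_k-\mu_k$. The Hausdorff bound follows from $|(\widehat M-I)(z-\mu)|\le\sqrt c\,\Delta$.

We may assume that $\Delta/\sigma$ is small, since the total variation bound is otherwise trivial. Let $\zeta_k'$ be an independent copy of $\zeta_k$. The $\chi^2$ divergence of $\zeta_k+\xi[\hat m_k]$ from $\mathcal N(0,\sigma^2I_d)$ equals

$$\mathbb Ee^{\langle\zeta_k,\zeta_k'\rangle/\sigma^2}-1\le\mathbb Ee^{C\Delta^2|\zeta_k'|^2/\sigma^4}-1\le C\Delta^4/\sigma^4.$$

After $\zeta_k$ is removed from (10), replacing $\widehat M_{kk}$ by $1$ costs Kullback–Leibler (KL) divergence at most $\Delta^4/\sigma^2$, since $1-\widehat M_{kk}\le\Delta^2$. Pinsker's inequality bounds the total variation for $n$ samples by $C\sqrt n\,\Delta^2/\sigma^2\le C(c+\log n)/\sqrt n$. ∎

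## F Proof of Theorem 3

Let $\mathbb S\subset\mathbb R^d$ be a centered $p$-sphere of radius $1/4$, and let $\mathbb T=\mathbb S^c$.

**Lemma 5.** *For every $Q\in O(c)$,*

$$d_H(Q\mathbb T,\mathbb T)^2\ge\gamma\sum_k\big(1-\max_lQ_{kl}^2\big).$$

*Proof.* Fix $w\in\mathbb S$ and independent uniform signs $\varepsilon_l$. Put $z=(\varepsilon_lw)_l\in\mathbb T$ and $S_k=\sum_lQ_{kl}\varepsilon_l$. Then

$$\operatorname{dist}(Qz,\mathbb T)^2=\frac1{16}\sum_k(|S_k|-1)^2.$$

Bonami's inequality $\|f\|_4\le3\|f\|_2$ for quadratic polynomials in random signs implies $\|f\|_2\le9\|f\|_1$. With Cauchy–Schwarz, this gives

$$\|S_k^2-1\|_2\le9\|S_k^2-1\|_1\le18\,\big\||S_k|-1\big\|_2.$$

Also $\|S_k^2-1\|_2^2=2(1-\sum_lQ_{kl}^4)\ge2(1-\max_lQ_{kl}^2)$. Averaging over the signs proves the lemma. ∎

For (I), it suffices to prove the bound for each of its three terms separately.

**The term $\sigma\sqrt{c/n}$.** We may assume $\sigma>0$. For $c=1$ the term is at most $r_n$, so assume also $c\ge2$.

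Consider skew-symmetric matrices $B$ whose $D=c(c-1)/2$ upper entries are $\pm1$. At least half of them satisfy $\|B\|\le C\sqrt c$ [20]. A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of all such matrices. Greedy selection therefore gives at least $e^{D/8}/2$ matrices with this norm bound and pairwise Frobenius distances of order $c$. For bounded $c$, use a pair $\pm B$ instead.

Put $M_B=e^{\theta B}$, where $\theta=\gamma_3\sigma/\sqrt n$ and $\gamma_3$ is a small constant. Then $\|\theta B\|\le1/10$, and the exponential series gives

$$\|M_B-M_{B'}\|_F\asymp\theta c\qquad(B\ne B').$$

The matrix $Q=M_BM_{B'}^\top$ is within $1/4$ of $I$. Its largest entry in each row is therefore on the diagonal, and $I$ is its nearest signed permutation. Since $\sum_k(1-Q_{kk})=\|Q-I\|_F^2/2$, Lemma 5 and $\|Q-I\|\ge\|Q-I\|_F/\sqrt c$ yield

$$d_H(M_B^\top\mathbb T,M_{B'}^\top\mathbb T)\ge\gamma\theta c,\qquad \Delta(M_B,M_{B'})\ge\gamma\theta\sqrt c.$$

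Couple the latent points of $\mathbb T$. By convexity, the KL divergence between the two sample laws is at most

$$\frac{n\|M_B-M_{B'}\|_F^2}{32\sigma^2}\le C\gamma_3^2c^2.$$

For small $\gamma_3$, Fano's inequality proves both lower bounds. For bounded $c$, Le Cam's two-point inequality does so.

**The two terms of $r_n$.** Take $M=I$, and draw the slices independently from a finite family with pairwise Hausdorff distances at least $\gamma h^2$. Squared one-sided Hausdorff distances add over products, so

$$d_H\Big(\prod_kN_k,\prod_kN_k'\Big)^2\ge\frac12\sum_kd_H(N_k,N_k')^2.$$

Suppose that every rule misidentifies a single slice with probability at least $1/3$. The other slices carry no information about it. The product nearest to any estimator then has at least $c/6$ wrong slices with probability at least $1/5$. This forces error at least $\gamma\sqrt c\,h^2$. It remains to construct two such families.

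Choose $J\asymp h^{-p}$ disjoint caps of radius $h$ on $\mathbb S$. Each may carry a smooth radial bump of height $\gamma_4h^2$. For a small constant $\gamma_4$, every resulting manifold lies in $\mathcal S(1/8)$, by stability of reach under $C^2$-small ambient deformations [17, Theorem 4.19]. A bump changes the area element on its cap by a factor $1+O(\gamma_4h^2)$.

For the second term of $r_n$, let $h^{p+4}=\sigma^2\log n/n$ and place one bump in a uniformly chosen cap. Condition on the angular position of the latent point and use the chain rule. The KL divergence of $n$ observations from the model without a bump is at most

$$Cn\gamma_4^2h^{p+4}(1+\sigma^{-2})\le C\gamma_4^2\log n.$$

Since $\log J\ge\gamma\log n$, Fano's inequality gives error probability at least $1/3$.

For the first term, let $h^p=\gamma_5\log n/n$ and give each cap a bump independently with probability $1/2$. Reveal all the latent points. For small $\gamma_5$, each cap is empty with probability at least $n^{-1/2}$. By negative association of multinomial counts, all caps are occupied with probability at most $(1-n^{-1/2})^J=o(1)$.

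Toggling the bump on an empty cap changes the likelihood only through the total volume, by a factor

$$\big(1+O(h^{p+2})\big)^n=1+o(1).$$

Every rule therefore fails with probability at least $1/2-o(1)$. This completes (I).

**Proof of (II).** Draw $M$ from Haar measure and let $\mathcal M=M^\top\mathbb T$. Write $x_i=M^\top y_i$, where the $y_i$ are noisy samples from $\mathbb T$, independent of $M$. Their $nd$ tubes span a subspace $U\subset\mathbb R^c$ of dimension at most $c/2$.

Given the $y_i$, draw $Q$ independently of $M$, uniformly from the orthogonal maps that fix $U$ pointwise. Then $M'=QM$ is Haar distributed and independent of the $y_i$, and $M'^\top y_i=x_i$. Thus $(M,x_1,\dots,x_n)$ and $(M',x_1,\dots,x_n)$ have the same law.

Let $P_U$ be the projection onto $U$. Row $k$ of $Q$ is $P_Ue_k$ plus a uniformly oriented vector in $U^\perp$ of length at most $1$. Concentration on the sphere gives

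$$\mathbb E\sum_k\max_lQ_{kl}^2\le\mathbb E\sum_k|P_Ue_k|^2+C\sqrt{c\log c}\le\frac{2c}3$$

for large $c$. By Lemma 5, $d_H(M^\top\mathbb T,M'^\top\mathbb T)\ge\gamma\sqrt c$ with probability at least $1/5$. On that event, any estimate is at least half this distance from one of the two sets. By equality of the two laws, it has error at least $\gamma\sqrt c/2$ with probability at least $1/10$. ∎
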